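# WORST-CASE NUMBER OF JACOBI ROTATIONS FOR THE BEST LOW MULTILINEAR RANK APPROXIMATION OF SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishteva, Absil and Van Dooren proposed a Jacobi algorithm for the rank-$(R,R,R)$ approximation of a symmetric $(I\times I\times I)$-tensor and proved that its accumulation points are stationary. We ask how many rotations it needs, for a tensor of unit norm, to bring the gradient norm down to $\delta$. At most $36\varepsilon^{-2}\delta^{-2}$ suffice, where $\varepsilon$ is the parameter of the pivot test. We show that no pivot rule improves the exponent of $\delta$. For every small $\delta$ there is a tensor, with $I$ and $R$ of order $\log(1/\delta)$, for which every sequence of pivots needs at least $c\,\delta^{-2}/\log^2(1/\delta)$ rotations from the truncated HOSVD. This number is exponential in $I$. A second example covers every prescribed rank, including $R=1$. If $I-R\ge C\log^2(1/\delta)$ and $\delta\le c\varepsilon$, every run that starts at the identity and obeys the test needs at least $c\,\varepsilon\delta^{-2}/\log^4(1/\delta)$ rotations. The size has to grow: for fixed $I$ we prove the upper bound $O(\varepsilon^{-2}\delta^{-1})$, uniformly in the tensor.

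**Key words.** multilinear algebra, symmetric tensor, rank reduction, Jacobi rotation, iteration complexity, lower bound.

**AMS subject classifications.** 15A69, 65F99, 65Y20

## 1. Introduction

Symmetric tensors, such as the cumulants used in independent component analysis, are often compressed by projecting all their modes onto one subspace. The best subspace has no known closed form. It is sought by iterative methods, usually started from the truncated higher-order singular value decomposition (HOSVD) [7].

Ishteva, Absil and Van Dooren [8] gave a method that preserves symmetry. Each step selects a pair of indices and applies the best plane rotation for that pair. Any pair may be used whose directional derivative is, in absolute value, at least $\varepsilon$ times the gradient norm. Their main theorem states that all accumulation points are stationary. The same test was later applied to diagonalization problems, for which convergence of the iterates and local rates were obtained [11, 13]. The argument of [8] also shows that $O(\varepsilon^{-2}\delta^{-2})$ rotations reduce the gradient norm to $\delta$; see [3, 13] for bounds of this type.

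One could hope for much more, since the objective is a polynomial of degree six, the line search is exact and the pivot is largely free. We prove the following for tensors of unit norm.

- For $(I,R)=(7J,3J)$ and $\delta$ of order $2^{-J}/J$, there is a tensor for which **every sequence of pairs** needs at least $c\,4^J$ rotations from the HOSVD start (Theorem 5.2). Up to logarithms this is $\delta^{-2}$. For every run that obeys the test, the objective stays at least $c/I$ below its limit during all this time.
- For **rank one**, with $I$ of order $J^2$, $\varepsilon=2/I$ and the identity as start, there is a tensor for which every run that obeys the test approaches the globally optimal value. Nevertheless, every such run needs $2^{cJ}$ rotations to come within $c/I^2$ of it. The exponent of $\delta$ is again two, and the gradient bound extends to every rank (Theorem 5.4 and Corollary 5.5).
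- For **fixed size** the exponent is at most one: $2^{CR(I-R)}\varepsilon^{-2}\delta^{-1}$ rotations suffice (Theorem 3.2). Both examples show that this exponent is attained.

Lower bounds with exponent two are known for general smooth functions [4, 5]. They use specially built nonpolynomial objectives and do not apply to tensor approximation. The closest construction is Nesterov's Chebyshev–Rosenbrock quartic, on which Jarre [9] showed that descent methods need exponentially many steps. We borrow its idea of repeatedly doubling a frequency. The passage from a quartic form to a cubic form in more variables is also due to Nesterov [12]. For the Jacobi algorithm two further difficulties arise. The line search is global and might jump ahead, and the search directions move with the iterate and might be steered by the pivot rule. Our upper bound adapts the method of near-critical values and curve lengths [6, 14]; see [10] for related length arguments for the gradient method. We know of no earlier lower bound of this kind for the algorithm of [8].

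Section 2 recalls the problem and the algorithm, and Section 3 gives the upper bounds. The two examples are constructed in Section 4 and analyzed in Section 5. Section 6 lists what remains open.

## 2. Problem formulation

**2.1. Basic definitions and notation.** A symmetric tensor $\mathcal A\in\mathbb R^{I\times I\times I}$ is identified with its trilinear form $\mathcal A(\mathbf x,\mathbf y,\mathbf z)$ and is determined by its cubic form $\mathcal A(\mathbf x,\mathbf x,\mathbf x)$. Its $(I\times I^2)$ matrix representation is $\mathbf A_{(1)}$. Norms are Euclidean or Frobenius unless stated otherwise. We identify $\mathbb C$ with $\mathbb R^2$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

We use Bernstein's inequality in the following form. A trigonometric polynomial $r$ of degree at most six, scalar or vector-valued, satisfies $\max\|r'\|\le6\max\|r\|$.

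**2.2. The symmetric problem.** For an orthogonal matrix $\mathbf Q=[\mathbf q_1\ \cdots\ \mathbf q_I]$, the function to be maximized is

$$f(\mathbf Q)=\sum_{i,j,l\le R}\mathcal A(\mathbf q_i,\mathbf q_j,\mathbf q_l)^2 .$$

A *pair* is an $(m,n)$ with $m\le R<n$. Multiplying $\mathbf Q$ by the rotation $\mathbf G_{m,n,\theta}$ replaces $\mathbf q_m$ by $\cos\theta\,\mathbf q_m+\sin\theta\,\mathbf q_n$ and $\mathbf q_n$ by $\cos\theta\,\mathbf q_n-\sin\theta\,\mathbf q_m$. The function $h(\theta)=f(\mathbf Q\mathbf G_{m,n,\theta})$ is a $\pi$-periodic trigonometric polynomial of degree at most six, and

$$g_{mn}(\mathbf Q):=h'(0)=6\sum_{i,j\le R}\mathcal A(\mathbf q_m,\mathbf q_i,\mathbf q_j)\,\mathcal A(\mathbf q_n,\mathbf q_i,\mathbf q_j).\tag{2.1}$$

The vector $\mathbf g=(g_{mn})$ satisfies $\|\mathbf g\|=\sqrt2\,\|\operatorname{grad}f\|$ by [8, Lemma 5.1].

**2.3. The Jacobi algorithm.** A *Jacobi sequence* is a sequence $\mathbf Q_{k+1}=\mathbf Q_k\mathbf G_{m_k,n_k,\theta_k}$ in which the pairs are arbitrary and $\theta_k\in[-\pi/2,\pi/2]$ maximizes $h$. It is *cyclic* if it runs through all pairs repeatedly in a fixed order. For $0<\varepsilon\le2/I$, it is *$\varepsilon$-admissible* if

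$$|g_{m_kn_k}(\mathbf Q_k)|\ge\varepsilon\,\|\operatorname{grad}f(\mathbf Q_k)\|\qquad\text{for all }k.\tag{2.2}$$

The admissible sequences are the runs of [8, Algorithm 1]. Their accumulation points are stationary [8, Theorem 5.4].

Two starts are proposed in [8]. One is $\mathbf Q_1=\mathbf I$. The other is the *HOSVD start*, whose columns are eigenvectors of $\mathbf A_{(1)}\mathbf A_{(1)}^T$ ordered by decreasing eigenvalue. The signs of the columns play no role. Scaling $\mathcal A$ leaves all these sequences unchanged and multiplies $f$ by the square of the factor.

## 3. Upper bounds

We first show that $f$ takes few values at points with a small gradient. Every rotation made at such a point uses up an interval of these values, which limits the number of such rotations.

We need two cases of effective quantifier elimination [2, Theorem 14.16]. Consider a formula with $s$ real polynomials of degree at most $d\ge2$ and a bounded number of free variables. If it has one block of $D$ quantified variables, it is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(sd)^{CD}$. If the total number of variables is bounded, the same holds with $(sd)^C$.

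**Lemma 3.1.** *For every $r>0$, the set $Y_r=\{f(\mathbf Q):\|\mathbf g(\mathbf Q)\|\le r\}$ has Lebesgue measure at most $2^{CR(I-R)}r$.*

*Proof.* Let $\mathbf X$ consist of the first $R$ or the last $I-R$ columns of $\mathbf Q$, whichever are fewer. It has $D\le2R(I-R)$ entries. Let $\mathbf P$ be the projector onto the span of the first $R$ columns, and put $\mathbf M=\mathbf A_{(1)}(\mathbf P\otimes\mathbf P)\mathbf A_{(1)}^T$. Then

$$f=\operatorname{trace}(\mathbf{PM}),\qquad \|\mathbf g\|^2=36\|(\mathbf I-\mathbf P)\mathbf{MP}\|^2$$

are polynomials of bounded degree in $\mathbf X$. Along a differentiable curve of such matrices, $|f'|\le\|\mathbf g\|\,\|\mathbf X'\|$.

Let $S$ be the compact set defined by $\|\mathbf X^T\mathbf X-\mathbf I\|^2=0$ and $\|\mathbf g\|^2\le r^2$. On a nonempty compact set, almost every linear functional has a unique maximizer. By Fubini's theorem, some linear functional $\ell$ therefore has a unique maximizer $\mathbf X(y)$ on $S\cap\{f=y\}$ for almost every $y\in Y_r$. All sets involved are semialgebraic, so $\mathbf X(y)$ is defined and continuously differentiable outside a finite subset of $Y_r$.

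Fix an entry $X_i$. The set

$$Z=\{(f(\mathbf X),\ell(\mathbf X),X_i):\mathbf X\in S\}\subset\mathbb R^3$$

is described by $2^{CD}$ polynomials of degree at most $2^{CD}$. Keep those points of $Z$ whose second coordinate is maximal for the given first coordinate, and then delete the second coordinate. This uses a bounded number of quantified variables, so the resulting planar set has a description of the same kind. Outside finitely many $y$, it is the graph of $X_i(y)$.

Consequently $X_i(y)$ takes almost every value in $[-1,1]$ at most $2^{CD}$ times, and $\int_{Y_r}|X_i'(y)|\,dy\le2\cdot2^{CD}$. Differentiating $f(\mathbf X(y))=y$ gives $1\le r\sum_i|X_i'(y)|$. Integration over $Y_r$ completes the proof. ∎

**Theorem 3.2.** *Let $\|\mathcal A\|=1$ and $\delta>0$. In an $\varepsilon$-admissible sequence, the number of iterates with $\|\operatorname{grad}f(\mathbf Q_k)\|>\delta$ is at most*

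$$\frac1{\varepsilon^2}\min\left\{\frac{36}{\delta^2},\ \frac{2^{CR(I-R)}}{\delta}\right\}.$$

*Proof.* Since $0\le h\le1$, Bernstein's inequality gives $|h''|\le18$. Between $0$ and $\bar\theta=h'(0)/18$, the function $h$ thus increases by at least

$$h'(0)^2/36\ge\varepsilon^2\|\operatorname{grad}f(\mathbf Q_k)\|^2/36,$$

as in [8, Lemma 5.3]. This proves the first bound.

By (2.1), $\|\mathbf g\|\le6$ everywhere, so $\mathbf g$ is $36$-Lipschitz in $\theta$. Between $0$ and $\bar\theta$ its norm is therefore at most $3\|\mathbf g(\mathbf Q_k)\|$. If $r\le\|\mathbf g(\mathbf Q_k)\|<2r$, it follows that

$$[\,f(\mathbf Q_k),\ f(\mathbf Q_k)+\varepsilon^2r^2/72\,]\subset Y_{6r}\cap[\,f(\mathbf Q_k),f(\mathbf Q_{k+1})\,].$$

These intervals do not overlap. By Lemma 3.1 there are at most $2^{CR(I-R)}/(\varepsilon^2r)$ such $k$. Summing over $r=2^j\sqrt2\,\delta$, $j\ge0$, gives the second bound. ∎

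## 4. Examples

Both examples contain angles $\varphi_1,\dots,\varphi_J$, with $J\ge2$, and $f$ is large only when $\varphi_{j+1}\approx2\varphi_j$. A small extra term rewards a change of the first angle. To collect the reward, the last angle must turn about $2^J$ times.

**4.1. A chain of planes.** Let $I=7J$ and $R=3J$. For each $j\le J$ take a *group* of variables $t_j,w_j,w_j'\in\mathbb R$ and $z_j,z_j'\in\mathbb C$. The line or plane belonging to one variable is called a *block*. Let $\mathcal A=\mathcal B+\mathcal C$, where $\mathcal B$ and $\mathcal C$ have the cubic forms

$$\mathcal B:\quad6\sum_{j\le J}\kappa_jt_j\operatorname{Re}(z_j\overline{z_j'}),$$

$$\mathcal C:\quad3\sum_{j<J}\operatorname{Re}(z_j^2\overline{z_{j+1}})+\sqrt\eta\,\operatorname{Re}\big(e^{-\mathrm i\pi/4}(z_1')^3\big)+3\sum_{j\le J}\big(\lambda_jw_j^2\operatorname{Re}z_j+\lambda_j'(w_j')^2\operatorname{Re}z_j'\big).$$

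Here $0<\eta\le10^{-4}$, $\kappa_j^2\in[\kappa^2,\kappa^2+1]$ and $\lambda_j^2,(\lambda_j')^2\in[9,10]$. The absolute constant $\kappa\ge100$ is fixed in Lemma 5.1. Inspection of the monomials shows the following.

> **(P)** For any two blocks $X,Y$, equal or not, there is at most one block $Z$ with $\mathcal A(X,Y,Z)\neq0$. The same holds for $\mathcal B$ and for $\mathcal C$.

By (P), the matrix $\mathbf A_{(1)}\mathbf A_{(1)}^T$ is block diagonal. Computing $\|\mathcal A(\mathbf u,\cdot,\cdot)\|^2$ within each block shows that it is diagonal, with these entries:

| coordinate | $t_j$ | $\operatorname{Re}z_j$ | $\operatorname{Im}z_j$ | $w_j$ |
|---|---|---|---|---|
| entry | $4\kappa_j^2$ | $2\kappa_j^2+a_j+\lambda_j^2$ | $2\kappa_j^2+a_j$ | $2\lambda_j^2$ |

Here $a_1=4$, $a_J=2$ and $a_j=6$ otherwise. The primed variables have the same entries with $\lambda_j'$ and $a_j'$, where $a_1'=2\eta$ and $a_j'=0$ otherwise. In particular, $\|\mathcal A\|^2\le C_1J$ for an absolute constant $C_1$.

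We choose the $\kappa_j,\lambda_j,\lambda_j'$ generically, so that the entries are distinct, and order the coordinates by decreasing entry. The HOSVD start is then $\mathbf I$, up to signs. Its first $R$ columns are the axes of the $t_j$, $\operatorname{Re}z_j$ and $\operatorname{Re}z_j'$.

Rotate the two axes of each $z_j$-plane by an angle $\varphi_j$, and those of each $z_j'$-plane by $\varphi_j'$. The resulting matrices form a torus $\mathbb T$ containing $\mathbf I$. Put $\alpha_j=\varphi_j-\varphi_j'$ and $\rho_j=2\varphi_j-\varphi_{j+1}$. On $\mathbb T$,

$$f=f(\mathbf I)-6\sum_{j\le J}\kappa_j^2\sin^2\alpha_j-3\sum_{j<J}\sin^2\rho_j+\frac\eta2\sin6\varphi_1'.\tag{4.1}$$

**4.2. A rank-one example.** For $R=1$ we have $f=p(\mathbf x)^2$, where $p$ is the cubic form and $\mathbf x=\mathbf q_1$. We write $\nabla$ for the gradient on a unit sphere, so that $\|\mathbf g\|=\|\nabla f(\mathbf x)\|$.

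For $\mathbf v=(z_0,z_1,\dots,z_J)\in\mathbb R\times\mathbb C^J$ and $0<\eta\le1$, define the quartic form

$$E(\mathbf v)=\sum_{j=1}^{J-1}|z_0z_{j+1}-z_j^2|^2+(z_0^2-|z_J|^2)^2+\eta\,(z_0\operatorname{Im}z_1)^2 .$$

Let $\mathbb S$ be the space of real symmetric matrices of order $2J+1$. Separating real and imaginary parts gives $E(\mathbf v)=\|\Gamma(\mathbf{vv}^T)\|^2$ for a linear map $\Gamma$ on $\mathbb S$. The components of $\Gamma$ involve disjoint sets of entries and have squared norm at most $3$. Hence $\Lambda=(\mathrm{Id}-\Gamma^*\Gamma/4)^{1/2}$ exists and has operator norm at most one. The quadratic map $F(\mathbf v)=\Lambda(\mathbf{vv}^T)$ satisfies

$$\|F(\mathbf v)\|^2=\|\mathbf v\|^4-E(\mathbf v)/4.\tag{4.2}$$

Let $V=\mathbb R^{2J+1}\oplus\mathbb S$, which has dimension $d=(2J+1)(J+2)$, and write $\mathbb R^I=V\oplus V^\perp$. For $\mathbf x=(\mathbf v,\mathbf w,\mathbf y)$ with $\mathbf w\in\mathbb S$ and $\mathbf y\in V^\perp$, set

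$$p(\mathbf x)=\tfrac{3\sqrt3}{2}\,\langle\mathbf w,F(\mathbf v)\rangle .$$

Symmetrization does not increase the norm, so the tensor of $p$ satisfies $\|\mathcal A\|^2\le\frac{27}4\dim\mathbb S\le C_2J^2$. Let $\hat{\mathbf v}$ and $\hat{\mathbf w}$ denote the normalized vectors. For $\|\mathbf x\|=1$,

$$f(\mathbf x)=a^2\langle\hat{\mathbf w},F(\hat{\mathbf v})\rangle^2,\qquad a=\tfrac{3\sqrt3}2\|\mathbf w\|\|\mathbf v\|^2\le(1-\|\mathbf y\|^2)^{3/2}.\tag{4.3}$$

Since $E$ vanishes when all $z_j$ equal $z_0$, we have $\max f=1$. Put

$$\nu=(J+1)^{-1/2},\qquad L=2^J\nu,\qquad\Delta=\eta\nu^4/8.$$

Let $\hat{\mathbf v}_1$ have entries $z_0=\nu$ and $z_j=\nu\exp(\mathrm i\,2^{j-1}\pi/4)$. The starting point is

$$\mathbf x_1=\Big(\sqrt{2/3}\;\hat{\mathbf v}_1,\ \sqrt{1/3}\;F(\hat{\mathbf v}_1)/\|F(\hat{\mathbf v}_1)\|,\ \mathbf 0\Big),\qquad f(\mathbf x_1)=1-\Delta .$$

The variables $\mathbf y$ do not occur in $p$. They serve to keep the search directions away from $V$. Let $\mathbf P_V$ be the projector onto $V$. Every symmetric matrix is orthogonally similar to one with constant diagonal, so $\mathbf x_1^\perp$ has an orthonormal basis $\mathbf q_2,\dots,\mathbf q_I$ with

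$$\|\mathbf P_V\mathbf q_n\|^2=(d-1)/(I-1).\tag{4.4}$$

We take $\mathbf Q_1=[\mathbf x_1\ \mathbf q_2\ \cdots\ \mathbf q_I]$. When the tensor is written in this basis, $\mathbf Q_1=\mathbf I$.

## 5. Proofs of the lower bounds

In each example we show that a rotation by $\theta$ gains at least $\theta^2$. The total gain is bounded, so $k$ rotations travel a distance of order at most $\sqrt k$. The gradient does not become small before an exponentially large distance has been covered.

Lemma 5.1 shows that the iterates of the first example cannot leave $\mathbb T$, and Theorem 5.2 follows from it. Lemma 5.3 describes the second example independently of any algorithm. Theorem 5.4 combines it with a bound on the motion of the search directions.

**Lemma 5.1.** *The absolute constant $\kappa$ in Section 4.1 can be chosen so that the following holds. Let $\mathbf Q\in\mathbb T$ with $f(\mathbf Q)\ge f(\mathbf I)$, let $(m,n)$ be a pair, and let $|\theta|\le\pi/2$ with $h(\theta)\ge h(0)$.*

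*(a) If $\mathbf q_m$ and $\mathbf q_n$ lie in different blocks, then $\theta=0$.*

*(b) Otherwise $|\theta|\le1/\kappa$. The maximizer $\theta_*$ is unique, and $h(\theta_*)-h(0)\ge\theta_*^2$.*

*Proof.* By (4.1), every point of $\mathbb T$ with $f\ge f(\mathbf I)$ satisfies

$$\kappa_j^2\sin^2\alpha_j\le\eta/12,\qquad\sin^2\rho_j\le\eta/6.\tag{5.1}$$

(a) Let $\mathbf u=\cos\theta\,\mathbf q_m+\sin\theta\,\mathbf q_n$. Up to an additive constant,

$$h(\theta)=3\sum_{i,l}\mathcal A(\mathbf u,\mathbf q_i,\mathbf q_l)^2+3\sum_i\mathcal A(\mathbf u,\mathbf u,\mathbf q_i)^2+\mathcal A(\mathbf u,\mathbf u,\mathbf u)^2,\tag{5.2}$$

where $i,l\le R$ differ from $m$. Write the right-hand side as $h_{\mathcal B}+r$, where $h_{\mathcal B}$ is the same expression for $\mathcal B$.

Expression (5.2) is a positive semidefinite quadratic form in $\mathcal A$, bounded by $3\|\mathcal A(\mathbf u,\cdot,\cdot)\|^2$. The computation in Section 4.1 gives $\|\mathcal B(\mathbf u,\cdot,\cdot)\|\le C\kappa$ and $\|\mathcal C(\mathbf u,\cdot,\cdot)\|\le C$. Thus $|r|\le C\kappa$, and $|r''|\le C\kappa$ by Bernstein's inequality. By (P) and (2.1), $h'(0)=h_{\mathcal B}'(0)=0$. Therefore

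$$r(\theta)-r(0)\le C\kappa\sin^2\theta .$$

Let $\mathbf q_m$ belong to group $j$. An entry of $\mathcal B$ is nonzero only if its arguments meet all three blocks $t_l,z_l,z_l'$ of one group. Hence $h_{\mathcal B}(\theta)-h_{\mathcal B}(0)$ equals $-6\kappa_j^2\cos^2\alpha_j\sin^2\theta$ plus

- $0$, if $\mathbf q_n$ is a $w$-axis or a $w'$-axis;
- $6\kappa_l^2\sin^2\alpha_l\sin^2\theta$, if $\mathbf q_n$ lies in a plane of a group $l\ne j$;
- $12\kappa_j^2\sin^2\alpha_j\cos^2\theta\sin^2\theta$, if $\mathbf q_n$ lies in a plane of group $j$.

With (5.1) we obtain $h(\theta)-h(0)\le-(6\kappa^2-18-C\kappa)\sin^2\theta$. For large $\kappa$ this proves (a).

(b) The rotation adds $\theta$ to one angle $\varphi_j$ or $\varphi_j'$ and stays in $\mathbb T$. By (5.1), the angle $\alpha_j$ is within $1/(2\kappa)$ of $\pi\mathbb Z$ both before and after the rotation. Hence $|\theta|\le1/\kappa$. On $[-1/\kappa,1/\kappa]$, formula (4.1) gives $h''\le-12\kappa^2\cos(3/\kappa)+30\le-2$. Since $h'(\theta_*)=0$, the remaining claims follow. ∎

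**Theorem 5.2.** *Let $J\ge2$, $(I,R)=(7J,3J)$ and $0<\delta\le c\,2^{-J}/J$. There is a symmetric tensor of unit norm, with HOSVD start $\mathbf Q_1=\mathbf I$, such that every Jacobi sequence from this start satisfies*

$$\|\operatorname{grad}f(\mathbf Q_k)\|>\delta\qquad\text{for all }k\le\frac{c\,2^J}{J\delta}.\tag{5.3}$$

*Inequality (5.3) also holds for all tensors in a neighborhood, from either start. For the tensor itself, every sequence that is admissible for some $\varepsilon$ satisfies $\lim_lf(\mathbf Q_l)-f(\mathbf Q_k)\ge2^J\delta/4$ for these $k$.*

*Proof.* Take the tensor of Section 4.1 with $\eta=C_1J2^J\delta$, which is at most $10^{-4}$ by the assumption on $\delta$. We normalize at the end.

By Lemma 5.1, the iterates stay in $\mathbb T$, and by (4.1), $\sum_k\theta_k^2\le\eta/2$. We follow the angles as real numbers starting at $0$. By (5.1), each $\alpha_j$ and $\rho_j$ stays within $\sqrt\eta$ of $\pi\mathbb Z$. It changes by at most $2/\kappa$ per step, so it stays within $\sqrt\eta$ of $0$. Moreover,

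$$\varphi_1'=2^{1-J}\varphi_J+\sum_{j<J}2^{-j}\rho_j-\alpha_1 .$$

Let $k\le4^J/(5000\eta)$. By the Cauchy–Schwarz inequality, $|\varphi_J|\le\sqrt{k\eta/2}\le2^J/100$ at $\mathbf Q_k$. Hence $|\varphi_1'|\le1/25$, and $f(\mathbf Q_k)\le f(\mathbf I)+\eta/8$.

Now move $\varphi_j$ and $\varphi_j'$ with velocity $2^{j-1}$, for all $j$ at once. This fixes every $\alpha_j$ and $\rho_j$, so the derivative of $f$ is $3\eta\cos6\varphi_1'\ge2\eta$. The velocity vector has norm at most $2^J$, and the partial derivatives of (4.1) are entries of $\mathbf g$. Thus $\|\mathbf g(\mathbf Q_k)\|\ge2\eta\,2^{-J}$. Division by $\sqrt2\,\|\mathcal A\|^2\le\sqrt2\,C_1J$ gives (5.3).

Only finitely many sequences of pairs are involved in (5.3), and every maximizing angle is unique. The eigenvalues that define the HOSVD start are simple. The iterates concerned therefore depend continuously on the tensor at $\mathcal A$, and the strict inequality persists nearby.

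Finally, an admissible sequence has a stationary accumulation point in $\mathbb T$. There $\cos6\varphi_1'=0$, and $f\ge f(\mathbf I)$ forces $\sin6\varphi_1'=1$. The derivatives with respect to the $\varphi_j'$ give $\sin2\alpha_j=0$. Those with respect to $\varphi_J,\dots,\varphi_2$ then give $\sin2\rho_j=0$. By (5.1), all $\sin\alpha_j$ and $\sin\rho_j$ vanish, so the limit of $f$ is $f(\mathbf I)+\eta/2$. The gap at $\mathbf Q_k$ is at least $3\eta/8$ before normalization, and at least $\frac38\,2^J\delta$ after it. ∎

**Remarks.**

- For a given small $\delta$, take the largest $J$ allowed in Theorem 5.2. Then $I\le7\log_2(1/\delta)$, and at least $c\,\delta^{-2}/\log^2(1/\delta)$ rotations are needed. This number is at least $c\,2^{2I/7}$.
- Other angles do not avoid the exponential growth. If the angles are arbitrary, subject only to $f$ never decreasing, Lemma 5.1 gives $|\varphi_J|\le k/\kappa$. The gradient norm then exceeds $\delta$ for all $k\le2^J$.

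We turn to the example of Section 4.2. Let $\Sigma$ be the set of unit vectors with $f(\mathbf x)\ge1-\Delta$.

**Lemma 5.3.** *There is an absolute constant $\eta_0>0$ such that the following holds for $\eta\le\eta_0$.*

*(a) Let $\mathbf x_1,\mathbf x_2,\dots,\mathbf x_k\in\Sigma$, where $\mathbf x_1$ is the starting point. Suppose that the distances $\|\mathbf x_{l+1}-\mathbf x_l\|$ are at most $\nu/100$ and that their sum is at most $L/300$. Then*

$$f(\mathbf x_k)\le1-\Delta/2,\qquad\|\nabla f(\mathbf x_k)\|\ge\Delta/(6L).$$

*(b) Every stationary point of $f$ in $\Sigma$ is a global maximizer.*

*Proof.* Let $\mathbf x\in\Sigma$, and put $F=F(\hat{\mathbf v})$ and $\mu=\langle\hat{\mathbf w},F\rangle$. By (4.2) and (4.3),

$$a^2,\mu^2\ge1-\Delta,\qquad\|\mathbf v\|\ge\tfrac12,\qquad\|\mathbf y\|^2\le\Delta,\qquad E(\hat{\mathbf v})\le\eta\nu^4/2 .$$

We first compare the gradients of $f$ and $E$. Moving $\hat{\mathbf w}$ or $\hat{\mathbf v}$ at unit speed moves $\mathbf x$ at speed at most one, and $2a^2|\mu|\ge1$. Hence $\|F-\mu\hat{\mathbf w}\|\le\|\nabla f\|$, and $|\langle\hat{\mathbf w},DF[\xi]\rangle|\le\|\nabla f\|$ for every unit vector $\xi\perp\hat{\mathbf v}$. Since $\|DF[\xi]\|\le2$ and $DE[\xi]=-8\langle F,DF[\xi]\rangle$, we get

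$$\|\nabla E(\hat{\mathbf v})\|\le24\,\|\nabla f(\mathbf x)\|.\tag{5.4}$$

Next let $r_0,\dots,r_J$ be the moduli of the entries $z_j$ of $\hat{\mathbf v}$, and put $r_{J+1}=r_0$. The bound on $E$ gives

$$|r_0r_{j+1}-r_j^2|\le\sqrt\eta\,\nu^2,\qquad1\le j\le J.\tag{5.5}$$

The largest modulus is at least $\nu$. Either it is $r_0$, or (5.5) applies at its index. In both cases $r_0\ge(1-\sqrt\eta)\nu$. The ratios $s_j=r_j/r_0$ therefore satisfy $|s_j^2-s_{j+1}|\le2\sqrt\eta$ and $s_{J+1}=1$. Backward induction gives $|s_j-1|\le4\sqrt\eta$. For small $\eta_0$, all $r_j$ thus lie in $[0.9\nu,1.1\nu]$.

Suppose that $z_0>0$, and write $z_j=r_je^{\mathrm i\varphi_j}$. The bound on $E$ shows that $\rho_j=2\varphi_j-\varphi_{j+1}$ is within $C\sqrt\eta$ of $2\pi\mathbb Z$. Moving each $\varphi_j$ with velocity $2^{j-1}$ moves $\hat{\mathbf v}$ at speed at most $L$ and changes only the last term of $E$. Therefore

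$$L\,\|\nabla E(\hat{\mathbf v})\|\ge\eta\,r_0^2r_1^2\,|\sin2\varphi_1|.\tag{5.6}$$

(a) We have $\|\hat{\mathbf v}_{l+1}-\hat{\mathbf v}_l\|\le4\|\mathbf x_{l+1}-\mathbf x_l\|$. So $z_0$ stays positive, and each $\varphi_j$ can be followed as a real number that changes by at most $7\|\mathbf x_{l+1}-\mathbf x_l\|/\nu\le0.07$ per step. The $\rho_j$ start at $0$ and hence remain at most $C\sqrt\eta$ in modulus. Since $\varphi_1=2^{1-J}\varphi_J+\sum_{j<J}2^{-j}\rho_j$, at $\mathbf x_k$ we have

$$|\varphi_1-\pi/4|\le2^{1-J}\cdot\frac{7L}{300\nu}+C\sqrt\eta\le0.1 .$$

The last term of $E$ is then at least $\eta\nu^4/4=2\Delta$, which gives the bound on $f$. The right-hand side of (5.6) is at least $\eta\nu^4/2=4\Delta$, and (5.4) gives the bound on the gradient.

(b) By (5.4), $\hat{\mathbf v}$ is stationary for $E$ on the sphere. As $E$ is even, we may assume that $z_0>0$. By (5.6), $\sin2\varphi_1=0$, and the bound on $E$ excludes $\sin^2\varphi_1=1$. So the last term of $E$ vanishes, together with its gradient.

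Stationarity with respect to the $\rho_j$ now gives $\rho_j\in2\pi\mathbb Z$. Hence $E=\sum_{j=1}^J\gamma_j^2$ with $\gamma_j=r_0r_{j+1}-r_j^2$. Put $\gamma_0=0$. Stationarity with respect to the moduli, with the multiplier given by Euler's identity, reads

$$2r_0\gamma_{j-1}-4r_j\gamma_j=4Er_j,\qquad1\le j\le J.$$

Let $M=\max_j|\gamma_j|$. At a maximizing index this equation gives $M\le3E$. By (5.5), $E\le JM^2\le\sqrt\eta\,M$. Thus $M=0$ and $E=0$. Stationarity with respect to $\hat{\mathbf w}$ gives $\mu^2=1$. Stationarity with respect to the norms of $\mathbf v,\mathbf w,\mathbf y$ gives $a=1$. Hence $f(\mathbf x)=1$. ∎

**Theorem 5.4.** *Let $R=1$, $J\ge2$, $I\ge CJ^2$, $0<\varepsilon\le2/I$ and $0<\delta\le c\,\varepsilon J^{-3/2}2^{-J}$. There is a symmetric tensor of unit norm for which every $\varepsilon$-admissible sequence from $\mathbf Q_1=\mathbf I$ satisfies $f(\mathbf Q_k)\to\max f$, but*

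$$\|\operatorname{grad}f(\mathbf Q_k)\|>\delta\quad\text{and}\quad\max f-f(\mathbf Q_k)\ge\frac{2^J\delta}{\sqrt J}\qquad\text{for all }k\le\frac{c\,2^J}{J^{5/2}\delta}.$$

*If $\varepsilon\le I^{-3/2}$, the same conclusions hold for cyclic sequences, without the test (2.2).*

*Proof.* Take the example of Section 4.2 with $\Delta=9C_2J^2L\delta$, and again normalize at the end. By the assumption on $\delta$, the ratio $\Delta/\varepsilon$ is at most an absolute constant, which we may choose as small as needed. Since $\varepsilon\le2/I$, we may in particular assume that $\eta\le\eta_0$ and $\sqrt{\Delta/2}\le\nu/100$.

*One rotation.* Let $\mathbf x\in\Sigma$ and $\|\mathbf P_V\mathbf q_n\|\le b$. The form $p$ depends only on the component in $V$. It is bounded by one on the unit ball, so by polarization it has an absolute Lipschitz constant there. Thus

$$h(\theta)=f(\mathbf x)\cos^6\theta+r(\theta),\qquad|r|,|r''|\le Cb,$$

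with $7/8\le f(\mathbf x)\le1$. Fix the absolute constant $b$ so small that every maximizer in $[-\pi/2,\pi/2]$ lies in $(-0.1,0.1)$ and that $-7\le h''\le-4$ on this interval. The maximizer $\theta_*$ then satisfies

$$h(\theta_*)-h(0)\ge2\theta_*^2,\qquad|h'(0)|\le7|\theta_*|.\tag{5.7}$$

*The search directions.* We show by induction that $\|\mathbf P_V\mathbf q_n\|\le b$ for all $n\ge2$ at every iterate. By (4.4) and $I\ge CJ^2$, the squared norms are initially at most $b^2/2$. Suppose that the claim holds up to $\mathbf Q_k$. By (5.7),

$$\sum_{l\le k}\theta_l^2\le\Delta/2.\tag{5.8}$$

Step $l$ replaces one column $\mathbf q_n$ by $\cos\theta_l\,\mathbf q_n-\sin\theta_l\,\mathbf x_l$. Projecting onto $V^\perp$, we see that $\|\mathbf P_V\mathbf q_n\|^2$ grows by at most $\theta_l^2+2|\theta_l|\,\|\mathbf y_l\|$. The component of $\nabla f(\mathbf x)$ in $V^\perp$ is $-6f(\mathbf x)\mathbf y$, so

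$$\|\mathbf y_l\|\le\|\mathbf g(\mathbf Q_l)\|/5 .$$

For an admissible sequence, (2.2) and (5.7) give $\|\mathbf y_l\|\le2|\theta_l|/\varepsilon$. The total growth is then at most $3\Delta/\varepsilon$.

For a cyclic sequence, note that $g_{1n}$ vanishes just after the pair $(1,n)$ is used. Since $0\le f\le1$, Bernstein's inequality shows that $|g_{1n}|\le3$ and that $g_{1n}$ changes by at most $18|\theta_i|$ in step $i$. For $l\ge I$ this gives

$$\|\mathbf g(\mathbf Q_l)\|\le18\sqrt I\sum_{i=l-I+1}^{l-1}|\theta_i|.\tag{5.9}$$

For $l<I$ we use $\|\mathbf y_l\|^2\le\Delta$. With (5.8) and the Cauchy–Schwarz inequality, $\sum_{l\le k}|\theta_l|\|\mathbf y_l\|\le3I^{3/2}\Delta$. If $\varepsilon\le I^{-3/2}$, the total growth is at most $7\Delta/\varepsilon$.

Requiring $7\Delta/\varepsilon\le b^2/2$ completes the induction in both cases.

*The number of rotations.* By (5.8), every step has length at most $\nu/100$, and the first $k$ steps have total length at most $\sqrt{k\Delta/2}$. Lemma 5.3(a) therefore applies for $k\le L^2/(45000\Delta)$. It gives $\|\operatorname{grad}f(\mathbf Q_k)\|>\Delta/(9L)$ and $1-f(\mathbf Q_k)\ge\Delta/2$. Division by $\|\mathcal A\|^2\le C_2J^2$ yields the stated inequalities.

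All accumulation points are stationary, by [8, Theorem 5.4] in the admissible case and by (5.8) and (5.9) in the cyclic case. Lemma 5.3(b) then gives $f(\mathbf Q_k)\to\max f$. ∎

**Corollary 5.5.** *Let $R\ge1$, $0<\varepsilon\le2/I$, $0<\delta\le c\varepsilon$ and $I-R\ge C\log^2(1/\delta)$. There is a symmetric tensor of unit norm for which every $\varepsilon$-admissible sequence from $\mathbf Q_1=\mathbf I$ needs at least*

$$\frac{c\,\varepsilon}{\delta^2\log^4(1/\delta)}$$

*rotations to reach $\|\operatorname{grad}f\|\le\delta$.*

*Proof.* Apply Theorem 5.4 in dimension $I-R+1$, with the largest $J$ that meets its condition on $\delta$. Then $2\le J\le\log_2(1/\delta)$ and $2^J\ge c\,\varepsilon/(J^{3/2}\delta)$, which gives the stated count. Put $R-1$ new coordinates in front and extend the tensor by zero. By (2.1), $g_{mn}=0$ for $m<R$. These pairs fail (2.2) as long as the gradient is nonzero, so the iteration is the rank-one iteration. ∎

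Lemma 5.3 does not refer to rotations. It therefore also limits other methods whose gain controls the length of their steps.

**Corollary 5.6.** *Fix $\beta>1$ and $\sigma>0$. Take the example of Section 4.2, in which $\max f=1$, with $\Delta=\min\{\eta_0\nu^4/8,\ \sigma(\nu/100)^\beta\}$. Every sequence of unit vectors that starts at $\mathbf x_1$ and satisfies*

$$f(\mathbf x_{l+1})-f(\mathbf x_l)\ge\sigma\|\mathbf x_{l+1}-\mathbf x_l\|^\beta\qquad\text{for all }l$$

*has $\|\nabla f(\mathbf x_k)\|\ge\Delta/(6L)$ for all $k\le(2^J/3)^{\beta/(\beta-1)}$.*

*Proof.* The $\beta$th powers of the step lengths sum to at most $\Delta/\sigma\le(\nu/100)^\beta$. So every step is at most $\nu/100$. By Hölder's inequality, $k$ steps have total length at most $k^{1-1/\beta}\nu/100\le L/300$. Lemma 5.3(a) applies. ∎

With $\delta=\Delta/(6L)$, this count is $\delta^{-\beta/(\beta-1)}$ up to logarithmic factors. For $\beta=2$ and $\beta=3$ we obtain the exponents $2$ and $3/2$ of the general upper bounds for Riemannian gradient methods [3] and cubic regularization [1].

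## 6. Conclusions

The convergence argument of [8] gives a bound of order $\delta^{-2}$ on the number of rotations. We have shown that no choice of pairs improves this exponent once the size and the rank may grow like $\log(1/\delta)$, even from the HOSVD start. For admissible sequences started at the identity, the same is true at every prescribed rank, with $I-R$ of order $\log^2(1/\delta)$. When the size is fixed, the exponent in the upper bound drops to one. Theorems 5.2 and 5.4 with fixed $J$ show that it drops no further for the sizes they cover.

These are worst-case statements. The tensors depend on $\delta$, the neighborhood in Theorem 5.2 may be very small, and we claim nothing about typical data. The dependence on $\varepsilon$ is not determined. Neither is the coefficient of $\delta^{-1}$: for the sizes of Theorem 5.2 and $\varepsilon=2/I$, we only place it between $c\,2^{cI}$ and $2^{CI^2}$. For rank one, it remains open whether the exponent two also holds for arbitrary sequences of pairs, or from the HOSVD start.
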